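# Equilibria of Plurality Voting: The Limits of Secondary Preferences in Close Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Plurality voting, every candidate wins in some Nash equilibrium. A well-studied remedy gives the voters weak secondary preferences, such as a wish to abstain or to vote truthfully. We ask what this remedy can achieve when the secondary preference is an arbitrary, sufficiently small perturbation of the payoffs and mixed equilibria are counted. We answer this question for large elections with at least three candidates, diverse preferences, and close but untied pairwise majority contests. Under impartial culture these conditions hold with probability tending to one.

We prove that the equilibria in which a given candidate wins with certainty have fixed point index equal to his Copeland score. Hence, under every such secondary preference, every candidate other than a Condorcet loser wins with probability close to one in some equilibrium, and the exception is necessary. This holds for lexicographic, random candidate and random voter tie-breaking. For the two randomized rules we also show that the equilibria with a given set of $k\ge3$ possible winners have index $(-1)^k(k-1)$. Thus, under these rules, no such secondary preference takes away any candidate's chance of winning or forces a two-party outcome. Finally, under impartial culture, laziness and truth bias typically allow even a Condorcet loser to win almost certainly.

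## 1 Introduction

In a Plurality election each voter names one candidate or abstains, and the candidate with the most votes wins. When the voters are strategic, the election is a game, and one would like to read its outcome off the Nash equilibria. However, a voter who cannot change the winner is content with any ballot. With three or more voters, every candidate therefore wins in some equilibrium.

A natural response is to give the voters a weak reason to choose among ballots that lead to the same winner. *Lazy* voters prefer to abstain, and *truth-biased* voters prefer to name their favorite. Elkind, Markakis, Obraztsova and Skowron [10] compare these two *secondary preferences* under three tie-breaking rules. Their results show that both remove most pure Nash equilibria (PNE), and often all of them. They also show that deciding whether a PNE exists is NP-complete in five of the six cases, and they ask for an average-case analysis of the quality of PNE.

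Two more basic questions remain. First, a model that may have no PNE has to rely on mixed equilibria, and the unwanted winners could reappear there. Second, laziness and truth bias are only two of many plausible motives. Voters may like to side with the winner, to protest, or to give their candidate a mandate. Which outcomes can be removed by *some* secondary preference, and which survive *all* of them?

We settle this question for large, diverse electorates with close pairwise contests. A secondary preference is allowed to be any sufficiently small change of the payoffs. It may differ between voters and depend on the whole ballot vector. Our tool is the fixed point index, an integer attached to an isolated set of equilibria. If it is nonzero, every nearby game has an equilibrium near that set. The equilibria of Plurality are highly degenerate, but their indices turn out to have a simple form.

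Our main result (Theorem 1) concerns a candidate $w$ who ties no pairwise contest and wins none by a large margin; he may lose by large margins. The equilibria in which $w$ wins with certainty have index equal to the number of candidates he beats. It follows that $w$ remains an almost certain equilibrium winner under every secondary preference if and only if he beats somebody.

For randomized tie-breaking, we then compute the index of the equilibria with any given set of possible winners whose mutual contests are close (Theorem 2). It is nonzero for every set of at least three candidates. Finally, we show that in almost all large impartial culture elections, laziness and truth bias leave every candidate as an almost certain equilibrium winner (Theorem 3). In the same elections truth-biased voters have exactly one PNE, so the sharp prediction of that model depends entirely on the restriction to pure strategies.

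**Related Work.** Pure equilibria with lazy voters were studied by Desmedt and Elkind [7]. Truth bias appears in the work of Dutta and Sen [9], Meir et al. [14], Thompson et al. [20] and Obraztsova et al. [17]. We use the framework of [10].

Palfrey and Rosenthal [18] analyzed mixed equilibria of costly voting with two candidates, and showed that the minority can win. The equilibria in our Theorem 3 adapt their construction in which one side randomizes and part of the other side votes with certainty. Arzumanyan and Polborn [1] study costly voting with several candidates. These papers concern one particular secondary preference.

The closest work on arbitrary perturbations is that of De Sinopoli and his coauthors. They apply refinements such as Mertens stability to Plurality [3, 6], prove that equilibrium outcomes are generically finite in number [4], and show that equilibria of costly voting are generically stable [5]. Our Lemma 3 is a version of an idea from [4]. To our knowledge, the indices computed here, and the resulting description of the surviving outcomes, are new.

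Equilibria with more than two serious candidates are known in models based on perceived pivot probabilities or on incomplete information; see Myerson and Weber [16] and Fey [11]. We work with the finite game of complete information. To compute the index we let ballots be lost with small probability. Similar devices are used by Laslier [12] and by Messner and Polborn [15], and Weigel et al. [21] study Plurality dynamics with trembles. It is not surprising that two-party equilibria withstand such noise. The work lies in showing that no other equilibrium, however it randomizes, contributes to the index.

## 2 Preliminaries

There is a set $N=\{1,\dots,n\}$ of voters and a set $C$ of $m\ge3$ candidates. Voter $i$ has an injective utility function $u_i:C\to\mathbb R$, which induces a ranking $\succ_i$ with top candidate $a_i$. She casts a ballot $b_i\in C\cup\{\bot\}$, where $\bot$ means abstention. We write $\mathrm{sc}(c,\mathbf b)$ for the number of votes for $c$ in the ballot vector $\mathbf b$. The winner is chosen among the candidates of highest score by one of three rules.

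1. The *lexicographic rule* $R^L$ uses a fixed priority order.
2. The *random candidate rule* $R^C$ chooses uniformly at random.
3. The *random voter rule* $R^V$ draws a voter uniformly at random. It follows her ballot if she voted for a tied candidate, and her true ranking otherwise.

Let $p_c(\mathbf b)$ be the probability that $c$ wins. A vote for $c$ leaves the set of top scorers unchanged, adds $c$ to it, or replaces it by $\{c\}$. Hence all three rules have the following property.

**(M)** If a voter replaces $\bot$ by $c$, then no candidate other than $c$ gains probability. In particular, if $c$ still has probability zero, the lottery is unchanged.

The *Plurality game* $G$ has payoffs $\sum_c p_c(\mathbf b)u_i(c)$. An *equilibrium* is a Nash equilibrium in mixed strategies. Its *contenders* are the candidates who win with positive probability. For $T\subseteq C$, let $E_T$ be the set of equilibria of $G$ whose set of contenders is $T$. We write $E_w$ for $E_{\{w\}}$.

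**Secondary Preferences.** A *secondary preference of size at most $\varepsilon$* is a list $h$ of functions $h_i:(C\cup\{\bot\})^n\to[-\varepsilon,\varepsilon]$. In the game $G+h$, the function $h_i$ is added to the payoff of voter $i$. Lazy voters receive $\varepsilon$ for abstaining, and truth-biased voters receive $\varepsilon$ for voting for $a_i$. In [10] truth-biased voters never abstain. This makes no difference, since by (M) voting for $a_i$ strictly dominates abstention for them.

**Definition 1.** A candidate $w$ *survives* if for every $\eta>0$ there is an $\varepsilon>0$ such that, for every $h$ of size at most $\varepsilon$, the game $G+h$ has an equilibrium in which $w$ wins with probability at least $1-\eta$.

**The Index.** A set $E$ of equilibria of a finite game is *isolated* if it is both open and closed in the set of all equilibria. Such a set has an integer index $\mathrm{ind}(E)$, its fixed point index under the best reply correspondence. We use the following standard properties [13, 19].

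- **(I1)** The index is additive over disjoint isolated sets. The empty set has index $0$, and the set of all equilibria has index $1$.
- **(I2)** Let $O$ be an open neighborhood of $E$ whose closure contains no other equilibrium. In every game with sufficiently close payoffs, the equilibria in $O$ form an isolated set of index $\mathrm{ind}(E)$.
- **(I3)** Deleting pure strategies that are not best replies at any point of $E$ does not change $\mathrm{ind}(E)$. In particular, a strict equilibrium has index $1$.

**Close Elections.** The *margin* of $a$ over $b$ is the number of voters who prefer $a$ to $b$ minus the number who prefer $b$ to $a$. If it is positive, $a$ *beats* $b$. The *Copeland score* of a candidate is the number of candidates he beats. A *Condorcet loser* is beaten by all other candidates. A voter is *$K$-bounded* if her largest utility difference between two distinct candidates is at most $K$ times her smallest.

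**Definition 2.** Let $\beta>0$ and $K\ge1$. A profile is *$(\beta,K)$-diverse* if

- **(D1)** for all distinct $x,y\in C$, at least $\beta n$ voters rank $x$ first and $y$ last;
- **(D2)** at most $\beta n/32$ voters are not $K$-bounded;
- **(D3)** $n\ge 2^{13}mK^2/\beta^5$.

Given such a profile, put $\Delta=\beta^2n/(256K^2)$. A candidate is *narrow* if his margin over each other candidate is nonzero and at most $\Delta$. The profile is *close* if, for some $\beta$ and $K$, it is diverse and every candidate is narrow.

We have not optimized the constants. Note that (D1) gives $\beta\le1/6$, so that
$$3\le\Delta,\qquad \Delta+3\le\beta n/16 .$$
The restriction of a close profile to three or more candidates is again close.

By *impartial culture* we mean that the $u_i$ are drawn independently from a fixed distribution on injective utility functions that is invariant under renaming the candidates.

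**Proposition 1.** *For fixed $m\ge3$, an impartial culture profile is close with probability tending to $1$ as $n\to\infty$. The same holds for independent draws from any distribution on injective utility functions that is sufficiently near to the given one in total variation.*

*Proof.* Take $\beta=1/(2m^2)$, and choose $K$ so that a random voter fails to be $K$-bounded with probability less than $\beta/64$. The law of large numbers gives (D1), (D2) and the bound $\Delta$ on the margins, each with slack linear in $n$. The probability of a pairwise tie tends to $0$. ∎

## 3 Almost Certain Winners

This section covers all three tie-breaking rules.

**Theorem 1.** *Let $w$ be a narrow candidate in a $(\beta,K)$-diverse profile, and let the tie-breaking rule be $R^L$, $R^C$ or $R^V$. Then $E_w$ is isolated, and*
$$\mathrm{ind}(E_w)=\text{the Copeland score of }w .$$
*Moreover, $w$ survives if and only if he is not a Condorcet loser.*

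Fix the profile and $w$. For $c\ne w$, define the *gap*
$$g_c(\mathbf b)=\mathrm{sc}(w,\mathbf b)-\mathrm{sc}(c,\mathbf b)+\tau_c ,$$
where $\tau_c=1$ if the rule is $R^L$ and $w$ has priority over $c$, and $\tau_c=0$ otherwise. If $g_c\ge1$, then $c$ cannot win. If some gap is at most $0$, then $w$ loses with probability at least $1/n$. (When everybody abstains under $R^V$, this uses (D1).) We write $g_c^{-i}$ for the gap computed without voter $i$.

For sequences of nonnegative numbers, $A\lesssim B$ means $A=O(B)$, and $A\ll B$ means $A=o(B)$. We write $A\asymp B$ if $A\lesssim B\lesssim A$. The implied constants may depend on the profile, which is fixed.

**Lost Ballots.** Let $G^\delta$ be the game in which each ballot is independently lost, and treated as an abstention, with probability $\delta<1$. Then $G^0=G$, and $G^\delta=G+h$ for a secondary preference $h$ of size $O(\delta)$. A voter's best replies in $G^\delta$ are the ballots that are best given that her own ballot is counted.

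For $x\neq w$, the *two-party profile* $\sigma^{w,x}$ has every voter vote for whichever of $w$ and $x$ she prefers.

**Lemma 1.** *Fix $x\ne w$ and a voter $i$. Consider a sequence of distributions of the other voters' counted ballots such that*
$$\Pr[g_y^{-i}\le1\text{ for some }y\notin\{w,x\}]\ \ll\ \min_{k\in\{0,1\}}\Pr[g_x^{-i}=k],$$
*where the right-hand side is positive. Then eventually the unique best reply of $i$ is her ballot in $\sigma^{w,x}$.*

*Proof.* Outside the event on the left, the winner is $w$ or $x$ whatever $i$ does. By (M), all ballots other than $w$ and $x$ then act as $\bot$, and $p_x$ weakly increases as her ballot moves from $w$ to $\bot$ to $x$. The first move raises $p_x$ by at least $1/n$ if $g_x^{-i}=0$. The second does so if $g_x^{-i}=1$. By hypothesis, these effects eventually outweigh anything that happens on the event on the left. ∎

The next lemma is the core of the paper.

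**Lemma 2.** *There are $\eta_0,\delta_0>0$ with the following property. Suppose that $0\le\delta\le\delta_0$, and that $\sigma$ is an equilibrium of $G^\delta$ in which $w$ loses with probability in $(0,\eta_0]$. Then $\delta>0$, and $\sigma=\sigma^{w,x}$ for some $x$ whom $w$ beats.*

The proof is in Appendix A. It studies the ballots conditional on the unlikely event that $w$ loses. We first find a challenger $x$ who can come within one vote of $w$, with each of the two holding nearly half of the votes. A victory of any other challenger then needs a linear number of unlikely ballots. On the other hand, a voter casts an unlikely ballot only if its gains and losses cancel, and this limits the expected number of such ballots. We deduce that $x$ is the only relevant challenger, and Lemma 1 applies.

*Proof of Theorem 1.* For $0<\eta\le\eta_0/2$, let $O_\eta$ be the open set of mixed profiles under which $w$ loses in $G$ with probability less than $\eta$. By Lemma 2 with $\delta=0$, the equilibria of $G$ in the closure of $O_\eta$ are exactly those in $E_w$. So $E_w$ is isolated.

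Now let $\delta>0$ be small. A voter who ranks $w$ last gets more than $u_i(w)$ in $G^\delta$ by voting for $a_i$, because all other ballots may be lost. Hence $w$ loses with positive probability in every equilibrium of $G^\delta$. Lost ballots change this probability by at most $n\delta$. By Lemma 2, every equilibrium of $G^\delta$ in $O_\eta$ is therefore a profile $\sigma^{w,x}$ such that $w$ beats $x$.

Conversely, suppose that $w$ beats $x$. Then $\sigma^{w,x}\in O_\eta$. If no ballot is lost, $0\le g_x^{-i}\le\Delta+2$ for every $i$. So $\Pr[g_x^{-i}=k]\gtrsim\delta^{\Delta+2}$ for $k=0,1$. For $y\notin\{w,x\}$, the event $g_y^{-i}\le1$ requires at least $n/2-2$ lost ballots. By Lemma 1, $\sigma^{w,x}$ is a strict equilibrium of $G^\delta$ for all small $\delta>0$.

Thus the equilibria of $G^\delta$ in $O_\eta$ are strict, and there is one for each candidate whom $w$ beats. Properties (I1)–(I3) give the index formula.

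If $w$ is not a Condorcet loser, the index is positive. By (I2), the set $O_\eta$ contains an equilibrium of $G+h$ for every sufficiently small $h$, so $w$ survives. If $w$ is a Condorcet loser, then $G^\delta$ has no equilibrium in $O_\eta$ for any small $\delta>0$, so he does not survive. ∎

## 4 Several Contenders

We now turn to equilibria with an uncertain winner. Throughout this section the tie-breaking rule is $R^C$ or $R^V$.

**Lemma 3.** *Let $\sigma\in E_S$, where $2\le|S|\le n-2$ and no member of $S$ is ranked first by all voters. Then no ballot outside $S$, including $\bot$, is a best reply to $\sigma$ for any voter.*

*Proof.* We first claim that if only members of $S$ can win when voter $i$ abstains, then $\bot$ is not a best reply for her. Suppose that it is, and let $f$ be her favorite in $S$. By (M), voting for $f$ is at least as good as abstaining against every realization of the other ballots, and it is strictly better whenever it changes the lottery. So it never changes the lottery.

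Let $\ell$ be the score of $f$ minus the highest score of any other candidate, counting only the other voters. Under both randomized rules, a vote for $f$ changes the lottery if $\ell\in\{-1,0\}$. So these values never occur. Since $f$ is a contender, some realization has $\ell\ge-1$, and hence $\ell\ge1$. Any two realizations are connected through the support of $\sigma$ by changing one ballot at a time, and each change alters $\ell$ by at most $2$. Therefore $\ell\ge1$ always. But then abstaining elects $f$ with certainty, which gives $i$ more than her equilibrium payoff. This proves the claim.

If $i$ used a ballot outside $S$ with positive probability, then by (M) it would act as $\bot$ and elect only members of $S$. This contradicts the claim. So all votes go to $S$. Some member of $S$ then always has two votes from the voters other than $i$. Hence each ballot outside $S$ acts as $\bot$ and elects a member of $S$, and the claim applies again. ∎

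**Theorem 2.** *Let the tie-breaking rule be $R^C$ or $R^V$. Let $T$ be a set of $k\ge3$ candidates such that the restriction of the profile to $T$ is close. Then $E_T$ is isolated, and*
$$\mathrm{ind}(E_T)=(-1)^k(k-1).$$
*For every sufficiently small secondary preference $h$, the game $G+h$ has an equilibrium whose set of contenders is exactly $T$. Also, $E_S=\emptyset$ for every two-element set $S\subset T$.*

*Proof.* Lemma 3 applies to every $S\subseteq T$ with $|S|\ge2$. It shows that $E_S$ is open in the set of equilibria. Indeed, near a point of $E_S$ the ballots outside $S$ remain strictly inferior, and every member of $S$ keeps a positive chance of winning.

Suppose that $|S|=2$ and $\sigma\in E_S$. By (M), voting for the worse member of $S$ is no better than abstaining, so it is not a best reply. Hence everybody votes for the better one. As the margin is nonzero, the winner is certain, a contradiction. Thus $E_S=\emptyset$.

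We prove that $E_T$ is isolated and has the stated index by induction on $k$. First suppose that $C=T$. By Theorem 1 and the above, the sets $E_S$ partition the equilibria into finitely many open sets, so all of them are isolated. The Copeland scores add up to $\binom k2$. By (I1), Theorem 1 and the induction hypothesis,
$$1=\binom k2+\sum_{j=3}^{k-1}\binom kj(-1)^j(j-1)+\mathrm{ind}(E_T).$$
Since $\sum_{j=0}^k\binom kj(-1)^j(j-1)=0$, we have $\sum_{j=2}^k\binom kj(-1)^j(j-1)=1$. This gives the formula.

For general $C$, let $G'$ be the Plurality game with candidate set $T$. By Lemma 3, in both $G$ and $G'$ the equilibria with contender set $T$ use only ballots in $T$. Against such a profile, the ballots in $T\cup\{\bot\}$ give the same payoffs in both games, and the ballots in $C\setminus T$ act as $\bot$. So $E_T$ is the same compact set in both games, and it is isolated in $G$. Deleting all ballots outside $T$ turns $G$ and $G'$ into the same game. By (I3), the two indices agree.

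Finally, take a small neighborhood $O$ of $E_T$ on which every member of $T$ has a positive chance of winning, and each ballot outside $T$ falls short of a best reply by a fixed amount. The index is nonzero, so for small $h$ the game $G+h$ has an equilibrium in $O$. This equilibrium uses only ballots in $T$, so its contender set is $T$. ∎

Combining Proposition 1 with Theorems 1 and 2 gives the following.

**Corollary 1.** *Fix $m\ge3$. Under impartial culture, the following hold with probability tending to $1$ as $n\to\infty$.*

1. *Under each of $R^L$, $R^C$ and $R^V$, the surviving candidates are exactly those who are not Condorcet losers.*
2. *Under $R^C$ and $R^V$, for every sufficiently small secondary preference, every set of at least three candidates is the contender set of some equilibrium.*

## 5 Lazy and Truth-biased Voters

Theorem 1 leaves one thing for a secondary preference to achieve in a close election: it can prevent a Condorcet loser from winning almost certainly. The two standard models do not achieve this.

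**Theorem 3.** *Fix $m\ge3$ and one of the rules $R^L,R^C,R^V$. Let the voters be all lazy or all truth-biased, with bonus $\varepsilon$. With probability tending to $1$ as $n\to\infty$, an impartial culture profile has the following property. For every candidate $w$ and every sufficiently small $\varepsilon>0$, there is an equilibrium in which $w$ wins with probability $1-o(\varepsilon)$ as $\varepsilon\to0$.*

The proof is in Appendix B. A group of voters supports $w$ with certainty, and voters who prefer a fixed rival $y$ turn to $y$ with small probability. This threat is large enough to hold the first group in place.

## 6 Comparison

**Pure vs. mixed equilibria.** In a large impartial culture election, with probability tending to $1$, every ranking occurs and the truthful winner leads by at least two votes. Also, no set of two or more candidates divides the voters equally according to their favorites in that set.

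For such a profile and small $\varepsilon$, lazy voters have no PNE, by Theorems 1 and 2 of [10]. For truth-biased voters, truthful voting is the only PNE. Indeed, by Lemma 1 and Theorems 4 and 6 of [10], any other PNE has a certain winner $w$ and a candidate $c$ who would win with positive probability after one more vote. A voter who ranks $c$ second and $w$ last would then switch to $c$.

On average, then, the two models look very different in pure strategies: one predicts nothing, and the other predicts the truthful winner. By Theorem 3, in mixed strategies both allow every candidate to win almost certainly.

**Quality of equilibria.** The additive Price of Anarchy [2] is the largest difference between the truthful scores of the truthful winner and of an equilibrium winner. It is shown in [10] to be linear in $n$ for lazy and for truth-biased voters. If almost certain winners of mixed equilibria are counted, no small secondary preference does better.

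**Example 1.** Fix $m\ge3$ and $0<\alpha<1/2$, and let $n$ be large and odd. Between $\alpha n/2$ and $\alpha n$ voters hold all $m!$ rankings equally often. The others rank $c_1\succ\dots\succ c_{m-2}$ above the two remaining candidates $w$ and $x$, and they prefer $w$ to $x$ by a majority of one. Each voter's utilities are $m-1,\dots,0$ in the order of her ranking.

This profile is $(\alpha/(2m^2),m-1)$-diverse, and $w$ is narrow with Copeland score $1$. By Theorem 1, $w$ survives. Yet at least $(1-\alpha)n$ voters rank $c_1$ first and put $w$ in one of the last two places.

**Example 2.** Take a close profile on a set $T$, and add any number of candidates whom all voters rank above $T$. By Theorem 2, under randomized tie-breaking every sufficiently small secondary preference has an equilibrium in which a Pareto-dominated candidate wins with certainty.

## 7 Conclusions and Future Work

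Table 1 summarizes our results for close profiles. In these elections no small secondary preference yields a unique equilibrium winner, since at least $m-1$ candidates survive. A sharper prediction needs a further ingredient, such as a restriction to pure strategies, a dynamic process, or motives that are not small.

| Contenders | Tie-breaking | Index | Nearby equilibrium under every small secondary preference |
|---|---|---|---|
| one, not a Condorcet loser | $R^L,R^C,R^V$ | his Copeland score | yes (Thm. 1) |
| one, a Condorcet loser | $R^L,R^C,R^V$ | $0$ | no (Thm. 1) |
| two | $R^C,R^V$ | $0$ (empty set) | no (Thm. 2) |
| $k\ge3$ | $R^C,R^V$ | $(-1)^k(k-1)$ | yes (Thm. 2) |

*Table 1: The equilibria of a close Plurality election, grouped by contender set.*

Several questions remain open. The admissible size of the secondary preference depends on the profile, and we have not estimated it. Theorem 2 gives each contender a positive chance of winning, but no lower bound that is uniform in $n$, and its proof does not cover lexicographic tie-breaking. It would also be interesting to find $\mathrm{ind}(E_w)$ when $w$ wins some contests by large margins, and to carry out the same analysis for Approval voting and runoff rules.

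## A Proofs Omitted from Section 3

*Proof of Lemma 2.* Suppose that the lemma fails. Then there is a sequence of counterexamples $(\delta,\sigma)$ with $\delta\to0$ and $0<Z\to0$, where $Z$ is the probability that $w$ loses. We suppress the index of the sequence and pass to subsequences freely. In particular, we assume that each of the finitely many quantities below is either always zero or never zero, and that all their ratios have finite or infinite limits.

**Notation.** The *state* of a voter is her ballot if it is counted, and $\dagger$ if it is lost. Voter $i$ has state $s$ with probability $q_i(s)$. Thus $q_i(\dagger)=\delta$, and $q_i(b)=(1-\delta)\sigma_i(b)$ for each ballot $b$. A state with $q_i(s)>0$ is *rare* for $i$ if $q_i(s)\to0$, and *common* otherwise. Every voter has a common state, and it is a ballot.

A *record* $r$ lists the states of all voters, and has probability $P(r)=\prod_iq_i(r_i)$. It is *losing* if $g_c(r)\le0$ for some $c$. The losing records have total probability $\asymp Z$. For $c\ne w$, put
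$$\nu(r,c)=\lim P(r)p_c(r)/Z .$$
This is a probability distribution. We call $(r,c)$ an *upset* with winner $c$ if $\nu(r,c)>0$. In that case $P(r)\asymp Z$ and $g_c(r)\le0$.

Let $d_i(c)=u_i(c)-u_i(w)$. Let $V_i(b)$ be the expected value of $d_i$ at the winner, given that $i$ has state $b$. Then
$$q_i(b)V_i(b)=\sum_{r:\,r_i=b}\ \sum_{c\ne w}P(r)p_c(r)d_i(c).$$
Every ballot with $q_i(b)>0$ maximizes $V_i$. Taking $b$ common gives
$$|\max_b V_i(b)|\lesssim Z. \tag{1}$$
If $b$ is a rare ballot, then $q_i(b)V_i(b)=o(Z)$ by (1). Hence
$$\sum_{(r,c):\,r_i=b}\nu(r,c)\,d_i(c)=0\qquad\text{for every rare ballot }b\text{ of }i. \tag{2}$$
If $i$ is $K$-bounded, it follows that for every rare ballot $b$ of $i$ and every $z\ne w$,
$$\nu(r_i=b,\ c=z)\le K\,\nu(r_i=b,\ c\ne z). \tag{3}$$

**Step 1: Rare states in upsets.** Let $(r,c)$ be an upset. As $Z\to0$, it contains a rare state. Replacing any rare state by a common one gives a record of probability $\gg Z$, which cannot be losing. Hence $g_c(r)\in\{-1,0\}$.

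Call a rare state $r_i$ a *single* of this upset if $r_i\ne c$. Replacing a single by a common state must raise $g_c$. This is possible only if $r_i\ne w$ and the common state is $w$. It then raises $g_c$ by exactly one, so $g_c(r)=0$.

Every rare state $s$ of $i$ that occurs in an upset occurs as a single in some upset. This is clear if $s\in\{\bot,\dagger\}$. Otherwise, (2) shows that $s$ cannot occur only in upsets with winner $s$.

Put
$$M=\Pr[g_c\le1\text{ for some }c],\qquad \kappa=Z/M .$$
Replacing a single $s$ of voter $i$ by $w$ gives a record with a gap equal to $1$ and probability $\asymp Z/q_i(s)$. This probability is at most $M$. Therefore
$$q_i(s)\gtrsim\kappa\quad\text{for every rare state }s\text{ of }i\text{ that occurs in an upset.} \tag{4}$$
In particular $\kappa\to0$, that is, $M\gg Z$. We call a state *expensive* for $i$ if $q_i(s)\asymp\kappa$.

**Step 2: Deviations.** Let $c\succ_jw$. We claim:

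- **(a)** If $g_c(r)=1$ and $P(r)\asymp M$, then $r_j\in\{c,w\}$. If moreover $j$ ranks $w$ last, then $r_j=c$.
- **(b)** If $g_c(r)=2$ and $P(r)\gg M$, then $r_j\ne w$.

Given that $j$ has state $c$, let $A$ be the probability that $g_c\le0$. Under the same condition, let $B_j(c)$ be the probability that $g_y\le0$ for some $y\ne c$. Then
$$V_j(c)\ge d_j(c)\,\frac{A-B_j(c)}{n}-B_j(c)\max_y|d_j(y)| .$$
By (1), $A\lesssim B_j(c)+Z$.

Now compare the state $c$ with a common state of $j$. Switching to the common state raises each $g_y$, $y\ne c$, by at most one, and does not raise it unless that state is $w$. So $B_j(c)\lesssim M$, and $B_j(c)\lesssim Z$ if $j$ has a common state other than $w$. Thus $A\lesssim M$ always, and $A\lesssim Z$ in the latter case. We also have $A\lesssim Z$ if $j$ ranks $w$ last, since then $V_j(c)\gtrsim A$.

If (a) or (b) fails, changing $r_j$ to $c$ makes $g_c\le0$, so $A\ge P(r)/q_j(r_j)$. In case (b) this gives $A\gg M$. In case (a) it gives $A\gtrsim M\gg Z$, and even $A\gg M$ if $r_j$ is rare. Each possibility contradicts one of the bounds above.

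**Step 3: Upsets have few expensive states on average.** We first show that an upset $(r,c)$ has at most $\Delta+1$ expensive singles. We may assume that it has at least two. Replace one of them by $w$ to get $r'$, and then a second to get $r''$. Then
$$g_c(r')=1,\quad P(r')\asymp M,\qquad g_c(r'')=2,\quad P(r'')\asymp M/\kappa\gg M .$$
Let $c\succ_jw$. By (b), $r''_j\ne w$. So $r''_j=r'_j$, and (a) gives $r''_j=c$. Since $w$ is narrow, $\mathrm{sc}(c,r'')\ge(n-\Delta)/2$. Also $\mathrm{sc}(w,r'')\ge\mathrm{sc}(c,r'')+1$. So at most $\Delta-1$ states of $r''$ differ from both $c$ and $w$, and $r$ has at most $\Delta+1$ singles.

Let $e(r)$ be the number of $K$-bounded voters whose state in $r$ is expensive. By (3) with $z=b$, the $\nu$-probability that such a voter has a given expensive state is at most $K+1$ times the probability that she has it as a single. Hence
$$\mathbb E_\nu[e]\le(K+1)(\Delta+1)\le4K\Delta. \tag{5}$$

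**Step 4: A main challenger.** We find a candidate $x\ne w$ and a record $r^*$ such that

- $g_x(r^*)=1$ and $P(r^*)\asymp M$;
- all but at most $\beta n/16$ of the voters who prefer $x$ to $w$ vote for $x$ in $r^*$.

Let $X=\sum_c\Pr[g_c=1]$, so that $X\asymp M$. Put $\xi_c=\lim\Pr[g_c=1]/X$. Let $F_c$ be the set of records with $g_c=1$ and probability $\asymp M$. Then $P(F_c)=(\xi_c+o(1))X$. Let $L$ be the set of voters who rank $w$ last, so $|L|\ge\beta n$. By (a), all of $L$ vote for $c$ in every record of $F_c$. Put $\theta=\beta^2/(128K)$.

*Case 1: $\xi_x\ge1-\theta$ for some $x$.* Choose this $x$ and put $\Lambda=0$.

*Case 2: otherwise.* There are two candidates $x,y$ with $\xi_x,\xi_y\ge\theta/m$. Every $j\in L$ has $q_j(x),q_j(y)>0$, and
$$\frac{q_j(y)}{q_j(x)}+\frac{q_j(x)}{q_j(y)}\ge2 .$$
So we can name the two candidates so that $\Lambda:=\sum_{j\in L}q_j(y)/q_j(x)\ge\beta n$.

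Let $i$ be a $K$-bounded voter with $x\succ_iw$. Put $f_i=\Pr[r_i=w\mid r\in F_x]$, and suppose that $f_i>0$. Then $i\notin L$. Her only common state is $w$, since any other would turn a record of $F_x$ into a losing record of probability $\gtrsim M$. Thus $q_i(w)\to1$, and
$$B_i(x)\le\Pr[g_c\le1\text{ for some }c\ne x\mid r_i=w]\le(1-\xi_x+o(1))X .$$

Consider the records of $F_x$ with $r_i=w$. In Case 2, consider also all records obtained from these by changing the state of one voter in $L$ from $x$ to $y$. All these records are distinct, because the changed voter is the only member of $L$ who does not vote for $x$. Their total probability is $f_i(1+\Lambda)P(F_x)$.

If $i$ switches to $x$ in one of them, then $g_x\le0$ and $x$ has at least $\beta n$ votes. Unless another gap is at most $0$, candidate $x$ then wins with probability at least $\beta$ under each of the three rules. Therefore
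$$\frac{V_i(x)}{d_i(x)}\ge\beta\bigl(f_i(1+\Lambda)P(F_x)-B_i(x)\bigr)-KB_i(x).$$
Divide by $X$, and use (1) and $Z\ll X$. This gives
$$\xi_x\lim f_i(1+\Lambda)\le\frac{2K}{\beta}(1-\xi_x).$$
In Case 1, $\lim f_i<4K\theta/\beta=\beta/32$. In Case 2, $\lim f_i<2Km/(\beta^2\theta n)\le\beta/32$ by (D3).

By averaging, there is a record $r^*\in F_x$ in which at most $\beta n/32$ of the $K$-bounded voters with $x\succ_iw$ vote for $w$. By (a) and (D2), this record is as required.

Let $N_w$ be the set of voters who vote for $w$ in $r^*$. Since $g_x(r^*)=1$,
$$|N_w|\ge\mathrm{sc}(x,r^*)\ge\frac{n-\Delta}2-\frac{\beta n}{16}. \tag{6}$$
Changing the state of any member of $N_w$ makes $r^*$ losing. Hence
$$q_i(s)\lesssim\kappa\qquad\text{for all }i\in N_w\text{ and }s\ne w. \tag{7}$$
In particular $\delta\lesssim\kappa$. Together with (4), this shows that a lost ballot in an upset is an expensive single.

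**Step 5: Other challengers need many expensive states.** Fix $y\notin\{w,x\}$. Let $J$ be the set of voters who rank $x$ first and $y$ last, and who vote for $x$ in $r^*$. Then $|J|\ge15\beta n/16$, and $J$ is disjoint from $N_w$. We claim:

- **(c)** If $g_y(r)\le2$ and at most one member of $J$ votes for $y$ in $r$, then at least $3\beta n/8$ members of $N_w$ do not vote for $w$ in $r$.

Let $D$ be the number of these members. Then
$$\mathrm{sc}(w,r)\ge|N_w|-D,\qquad \mathrm{sc}(y,r)\le n-|N_w|-|J|+1+D .$$
Using $g_y(r)\le2$ and (6), we get
$$2D\ge2|N_w|+|J|-n-3\ge\frac{13\beta n}{16}-\Delta-3\ge\frac{3\beta n}4 ,$$
which proves (c).

Claim (c) applies to every upset $(r,y)$. Indeed, suppose that two members of $J$ vote for $y$ in $r$. Switch them to $x$, one after the other. All records involved have positive probability, since both voters vote for $x$ in $r^*$. At the end $g_y\ge1$, so one of the two switches lowers $p_y$. By (M), switching from one's last candidate to one's first never hurts, and it strictly helps whenever it lowers the probability of the last candidate. So one of the two voters has $V_j(x)>V_j(y)$. This contradicts $q_j(y)>0$.

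By (c), (4) and (7), every upset with a winner other than $x$ has at least $3\beta n/8$ expensive states. This has two consequences. First,
$$\text{if such an upset exists, then } Z\lesssim\kappa^{3\beta n/8}. \tag{8}$$
Second, by (D2) such an upset has $e(r)\ge\beta n/4$. So (5) gives
$$\nu(c\ne x)\le\frac{16K\Delta}{\beta n}=\frac{\beta}{16K}. \tag{9}$$

**Step 6: Every upset has winner $x$.** Sum (3) with $z=x$ over all $K$-bounded voters and all their rare ballots. By (9), the total is at most $Kn\,\nu(c\ne x)\le\beta n/16$. Since $\nu(c=x)\ge1/2$, there is an upset $(r,x)$ in which $K$-bounded voters cast at most $\beta n/8$ rare ballots.

The other voters contribute at most $\beta n/32$ rare states. By Step 3, at most $\Delta+1\le\beta n/16$ ballots are lost. So $r$ has fewer than $\beta n/4$ rare states. By (4),
$$Z\asymp P(r)\gtrsim\kappa^{\beta n/4}.$$
As $\kappa\to0$, comparison with (8) shows that no upset has a winner other than $x$.

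Now (2) and $d_i(x)\ne0$ imply that no rare ballot occurs in any upset. So all rare states in an upset are lost ballots. There is at least one of them, and there are at most $\Delta+1$. We conclude that
$$\delta>0,\qquad\delta\asymp\kappa,\qquad Z\gtrsim\delta^{\Delta+1}.$$

**Step 7: The profile is two-party.** Since $\delta>0$, all other ballots are lost with positive probability. By (M), voting for one's last candidate is then strictly worse than voting for one's first. So for every $y\notin\{w,x\}$, claim (c) applies to every record of positive probability with $g_y\le2$.

Fix a voter $i$. As $g_y^{-i}\le1$ implies $g_y\le2$, claim (c) and (7) give
$$\Pr[g_y^{-i}\le1\text{ for some }y\notin\{w,x\}]\lesssim\delta^{3\beta n/8}.$$
On the other hand, $P(r^*)\asymp M\gtrsim\delta^{\Delta+1}$ and $g_x^{-i}(r^*)\in\{0,1,2\}$. Losing at most two further ballots for $w$ or $x$ makes this gap equal to either $0$ or $1$, as desired. Hence
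$$\Pr[g_x^{-i}=k]\gtrsim\delta^{\Delta+3}\qquad(k=0,1).$$
Since $\Delta+3<3\beta n/8$, Lemma 1 shows that eventually $\sigma=\sigma^{w,x}$. The margin of $w$ over $x$ is nonzero and $Z\to0$, so $w$ beats $x$. Thus the late terms of our sequence are not counterexamples, a contradiction. ∎

## B Proofs Omitted from Section 5

*Proof of Theorem 3.* Since $m$ is fixed, it suffices to treat one candidate $w$. Fix $y\ne w$. A voter's *default* is the ballot that earns her bonus, namely $\bot$ or $a_i$. Call her *free* if her default is neither $w$ nor $y$. Let $A$ and $B$ be the sets of free voters who prefer $w$ to $y$ and $y$ to $w$, respectively. Put $\gamma_i=|u_i(w)-u_i(y)|$.

**The profile.** Since $m\ge3$, a random voter is free with positive probability. Choose $\lambda_0>0$ so that $a=\Pr[i\in A,\ \gamma_i\ge\lambda_0]$ is positive. Write $z^+=\max(z,0)$. By symmetry between $w$ and $y$,
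$$b:=\mathbb E\bigl[\mathbf 1_{i\in B}\,(1-\lambda_0/\gamma_i)^+\bigr]<a\le\Pr[i\in B].$$

With probability tending to $1$, we can choose a set $A_0\subseteq A$ of $\lfloor(a+b)n/2\rfloor$ voters with $\gamma_i\ge\lambda_0$. Let these voters vote for $w$, and let all others cast their defaults. Write $k+1$ for the resulting gap $g_y$. When all voters cast their defaults, the scores differ by $o(n)$ in probability. So $k=(a+b)n/2+o(n)$. By the law of large numbers, with probability tending to $1$ all gaps are at least $3$ and
$$\sum_{j\in B}(1-\lambda_0/\gamma_j)^+<k<|B|. \tag{10}$$
Fix a profile with these properties.

Now let each $j\in B$ vote for $y$ with probability $t_j$, and cast her default otherwise. Let $S$ be the number of voters in $B$ who vote for $y$. Even after a single deviation, only $w$ or $y$ can win. By (M), each voter therefore only needs to compare her default with a vote for the one of $w,y$ that she prefers. For voters who are not free, these two ballots coincide.

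Candidate $y$ wins with probability $0$ if $S\le k$, with a fixed probability $\rho>0$ if $S=k+1$, and with probability $1$ if $S\ge k+2$. Here $\rho=1$ under $R^L$ and $\rho=1/2$ under $R^C$. Under $R^V$, $\rho$ is the fraction of voters who prefer $y$ to $w$. Let $F(t)$ be the probability that $y$ wins. It is a multilinear polynomial in $t$, and voter $j\in B$ gains $\gamma_j\partial_jF$ in expected utility from the winner by voting for $y$.

**The voters in $B$.** For small $s>0$, let $t(s)$ maximize $F$ subject to $t\ge0$ and $\sum_jt_j/\gamma_j=s$. The first-order conditions give a number $\varepsilon(s)$ such that
$$\gamma_j\,\partial_jF\le\varepsilon(s),\quad\text{with equality if }t_j>0. \tag{11}$$
These are exactly the equilibrium conditions for the voters in $B$ when the bonus is $\varepsilon(s)$.

The maximum is positive because $|B|>k$. So at least $k+1$ of the $t_j$ are positive, and $\varepsilon(s)>0$. Since $k\ge1$, we have $\varepsilon(s)\to0$ as $s\to0$.

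A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic function of one variable is continuous on some interval $(0,s_0)$ [8]. We may thus take $t(s)$ and $\varepsilon(s)=\max_j\gamma_j\partial_jF$ to be continuous near $0$. Hence every sufficiently small $\varepsilon>0$ equals $\varepsilon(s)$ for some $s$, and we can arrange that $s\to0$ as $\varepsilon\to0$.

**The voters in $A$.** Let $s\to0$. Put
$$Q=\rho\Pr[S=k],\qquad\lambda=\varepsilon/Q,\qquad\pi_j=\Pr[j\text{ votes for }y\mid S=k].$$
Then $\sum_j\pi_j=k$. For every $\ell$,
$$\Pr[S=\ell+1]\le\Pr[S=\ell]\sum_j\frac{t_j}{1-t_j},$$
and the same bound holds for the count $S_{-j}$ that omits voter $j$. Since all $t_j\to0$, it follows that $\Pr[S>k]=o(Q)$ and
$$\partial_jF=(\rho+o(1))\Pr[S_{-j}=k]=(1+o(1))\,Q\,(1-\pi_j).$$
So (11) becomes $\gamma_j(1-\pi_j)\le(1+o(1))\lambda$, with equality if $t_j>0$.

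Some $\pi_j$ is at most $k/|B|<1$, so $\lambda$ is bounded away from $0$. We also have $\limsup\lambda<\lambda_0$. Otherwise, along a subsequence, $\pi_j\le(1-\lambda_0/\gamma_j)^++o(1)$ for every $j$; here we use that $\pi_j=0$ when $t_j=0$. Summing over $j$ would contradict (10).

A member of $A_0$ who returns to her default raises the probability that $y$ wins by at least $Q$. This costs her at least $\lambda_0Q>\varepsilon$, so she stays. A member of $A\setminus A_0$ who votes for $w$ gains at most $\gamma_i\Pr[S>k]=o(Q)=o(\varepsilon)$, so she keeps her default.

The profile is therefore an equilibrium for all small $\varepsilon$. In it, $w$ loses with probability at most $\Pr[S>k]=o(\varepsilon)$. ∎
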